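# Curvature twins and the limits of inference in curved neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Curved neural networks summarize higher-order population structure by one Rényi curvature, yet it is not known when data determine this curvature if the fields and couplings are also unknown. We show that a strictly positive network depending on sufficiently many neurons has only one curvature, apart from an explicit family whose members have both $\gamma$ and $2\gamma$. For any two rescaled curvatures $a$ and $b$, we then construct twin networks of $N$ neurons whose Kullback–Leibler divergence is $[(a-b)(2a-b)(a-2b)]^2c^4/(432N^2)+o(N^{-2})$, where $c$ is their limiting specific heat. An estimator built from four cumulants attains the resulting testing bound, including its constant. It applies to all networks with bounded fields, rescaled curvature and effective inverse temperature, couplings of order $1/N$, and Dobrushin weak dependence. For these networks, as $N\to\infty$, $216z^2N^2/(c^4\delta^6)$ independent time bins suffice to separate rescaled curvature at most $-\delta$ from nonnegative curvature with error $\Phi(-z)$, and the twins require this many. At $N=30$, we exhibit a pairwise network and a network of rescaled curvature $-1$ that no test separates with error below 35% from 21 minutes of independent 20 ms bins.

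## Introduction

Pairwise maximum-entropy models are the usual reference for collective neural activity [1]. Curved neural networks extend them with one parameter that generates interactions of every order [2]. Morales, Marchal and Shimazaki recently fitted this curvature to groups of 30 neurons in 39 regions of the mouse brain and found mostly negative values [3]. They isolate curvature through its efficient score, the part of the deformation score that a change of fields and couplings cannot reproduce, and they validate the method on synthetic populations.

The efficient score compares a network with its infinitesimal neighbors. It does not exclude a distant network, with other fields, couplings and curvature, that produces the same or nearly the same activity. Such networks limit every estimator, and so determine how far the inference in [3] can be improved.

Related questions have been studied elsewhere. Curvature is a Box–Cox exponent [4] that removes all interactions above second order from a table of probabilities, and its score resembles Tukey's test for non-additivity [5]. Low-degree polynomials with values in a fixed finite set depend on boundedly many variables [6,7], but the values here are unrestricted. In finite mixtures, matching low-order moments produces rates as slow as the sixth root of the sample size with only two components [8], and our lower bound borrows this idea. Recent limit theory for Ising models and their cubic extensions estimates one parameter with the others known [9,10]. Curvature must instead be inferred alongside $N(N+1)/2$ unknown parameters. We know of no earlier classification of its ambiguities or sharp bound on its sample complexity.

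Here we classify the large networks that have more than one curvature. We then construct pairs of networks whose log probabilities agree to third order, and compute the optimal error in distinguishing them. Finally, we show that in a weakly dependent class no network with the same specific heat is harder.

## Results

### Curved neural networks

A strictly positive distribution $p$ on $\{0,1\}^N$ *has curvature* $\gamma$ if $p^\gamma$ is quadratic, meaning a polynomial of degree at most two. For $\gamma=0$ we require $\ln p$ to be quadratic. With the rescaled curvature $a=N\gamma$, such a network is

$$
p(x)\propto e^{G(x)},\qquad G=\frac Na\ln(1+aU),\tag{1}
$$

where $U$ is quadratic and $G=NU$ at $a=0$.

Curvature always refers to the distribution that generates the data. In [3] this is the escort distribution, so the coordinate $\gamma'$ reported there satisfies $a=\gamma'/(1-\gamma'/N)$. The specific heat is $\operatorname{Var}_p(\ln p)/N$, and $\Phi$ is the standard normal distribution function.

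We call a network *$L$-regular* if $|a|\le L$ and $U$ can be chosen, with squares $x_i^2$ allowed, so that on $[0,1]^N$

$$
|U|,\ N|\partial_iU|,\ N^2|\partial_i\partial_jU|\le L,\qquad 1+aU\ge\frac1L,\qquad
\frac14\max_i\sum_j\sup|\partial_i\partial_jG|\le1-\frac1L.\tag{2}
$$

The first two conditions bound the fields, the couplings and the effective inverse temperature. The last is a Dobrushin condition. Couplings may be heterogeneous, of either sign and of any rank.

### Curvature is unique up to doubling

Small networks can be completely ambiguous. With $\xi_i=2x_i-1$, the distribution $p\propto4+\xi_1\xi_3+\xi_1\xi_4+\xi_2\xi_3-\xi_2\xi_4$ takes only two values, so it has every curvature. In large networks a single ambiguity survives, whatever the coupling strength.

**Theorem 1.** *There is an absolute constant $N_0$ with the following property. If a strictly positive distribution $p$ depends on at least $N_0$ neurons and has two distinct curvatures, then these are $\gamma$ and $2\gamma$ for some $\gamma\ne0$, and*

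$$
p(x)^\gamma=\ell(x)\qquad\text{or}\qquad p(x)^\gamma=(2x_k-1)\,\ell(x)\tag{3}
$$

*for an affine function $\ell$ and a neuron $k$. Conversely, every distribution of the form (3) has both curvatures.*

The sign of curvature, and whether it vanishes, are therefore properties of the distribution itself. The proof (Supplementary Note 1) also shows that the efficient information is positive whenever $\gamma\neq0$ and $p$ depends on at least $N_0$ neurons. This includes the networks (3), so positive efficient information does not imply identifiability.

### Twin networks with different curvatures

Approximate ambiguities exist for every pair $a\ne b$. Define

$$
U_{ab}(s)=s+\frac{2a-b}{6}s^2,\qquad q_{ab}=1+aU_{ab},\qquad g_{ab}=\frac1a\ln q_{ab},
$$

with $g_{0b}=U_{0b}$. Since $g_{ab}'=U_{ab}'/q_{ab}$, multiplying out gives the exact identity

$$
g_{ab}'(s)-g_{ba}'(s)=\frac{\Pi(a,b)\,s^3}{18\,q_{ab}(s)\,q_{ba}(s)},\qquad
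\Pi(a,b)=(a-b)(2a-b)(a-2b).\tag{4}
$$

The two functions agree to third order at $s=0$. They coincide exactly in the doubling case of Theorem 1.

To turn them into networks, choose reference firing probabilities $\mu_i$ whose logits $\theta_i$ satisfy $|\theta_i|\le\theta_*$, and put

$$
s(x)=\frac1N\sum_i\theta_i(x_i-\mu_i).
$$

We assume that $N^{-1}\sum_i\mu_i(1-\mu_i)\theta_i^2\to c_0>0$. We also assume that, on a fixed compact interval containing the range of $s$,

$$
q_{ab},\,q_{ba}>0,\qquad \theta_*^2\max\bigl(|g_{ab}''|,|g_{ba}''|\bigr)<4.\tag{5}
$$

For any $a$ and $b$, condition (5) holds when $\theta_*$ is small enough. It also holds for $\mu_i=0.1$, $b=0$ and $-2.4\le a<0$ (Supplementary Note 2).

Set $c=[1/c_0+(a+b)/3]^{-1}$. The *twins* are the networks $p_a$ and $p_b$ of the form (1), with rescaled curvatures $a$ and $b$ and with

$$
U=U_{ab}(s)-\frac{\Pi(a,b)\,c}{12N}s^2\qquad\text{and}\qquad U=U_{ba}(s),\tag{6}
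$$

respectively.

**Theorem 2.** *Under these assumptions, the twins are $L$-regular for some $L$ and all large $N$, their specific heats tend to $c$, and*

$$
N^2D_{\rm KL}(p_a\Vert p_b)\to\frac{\Pi(a,b)^2c^4}{432}.
$$

*Given $T$ independent samples with $T/N^2\to\tau\in(0,\infty)$, the smallest average error probability of a test between them tends to*

$$
\Phi\Bigl(-|\Pi(a,b)|\,c^2\sqrt{\tau/864}\Bigr).\tag{7}
$$

For equal $\mu_i$ and $b=0$, the network $p_b$ is the ordinary homogeneous pairwise model, with couplings $J/N$ and $J=-a\theta_i^2/3$. At firing probability $0.1$, each such model with $0<J\le3.8$ thus has a negatively curved twin at $a=-3J/(\ln9)^2$.

### A flat network and its curved twin at $N=30$

The effect is already present at the population size used in [3]. Let $K=\sum_{i=1}^{30}x_i$ and $s=(4-K)/14$, and consider

$$
p_0(x)\propto e^{30s+5s^2},\qquad p_{-1}(x)\propto\bigl(1-s+s^2/3\bigr)^{-30}.\tag{8}
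$$

The first network is pairwise, with firing probability about $0.103$ and pairwise correlation about $0.0056$. The second has $a=-1$, or $\gamma'\approx-1.03$. A sum over the 31 spike counts gives $D_{\rm KL}(p_0\Vert p_{-1})<2.8\times10^{-6}$ (Methods).

The longest session in [3] has 63,054 bins. With that many independent bins, every test between the two networks has average error above $0.35$. Reducing both error probabilities to 5% requires more than five hours of 20 ms bins.

### A cumulant estimator attains the bound

The test in Theorem 2 knows both candidate networks. The same error can be achieved with all fields and couplings unknown.

Let $I$ be a compact set of candidate rescaled curvatures. From the firing rates and covariances, we predict two third cumulants and one fourth cumulant as explicit polynomials in $a$. The estimator $\hat a$ discards candidates that miss the third cumulants and selects among the rest by the fourth (Methods). It needs neither Monte Carlo fitting nor an expansion in $a$.

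**Theorem 3.** *Fix $L$ and $I$. Let $p_N$ be any sequence of $L$-regular networks with rescaled curvatures $a_N\in I$ and specific heats tending to $c>0$. Compute $\hat a$ from $T$ independent samples, where $T/N^2\to\tau\in(0,\infty)$. Then, for every $t>0$ and for each choice of sign,*

$$
\limsup_{N\to\infty}\ \Pr\bigl[\pm\Pi(\hat a,a_N)\ge t\bigr]\le\Phi\Bigl(-t\,c^2\sqrt{\tau/864}\Bigr).\tag{9}
$$

For $I=\{a,b\}$ with $\Pi(a,b)\ne0$, this matches (7).

To test for negative curvature, fix $\delta>0$ and take $I=[-L,-\delta]\cup[0,L]$. If $a\le-\delta$ and $b\ge0$, then $\Pi(b,a)=-\Pi(a,b)\ge2\delta^3$, with equality at $(a,b)=(-\delta,0)$. An error probability $\Phi(-z)$, with $z>0$, is therefore reached asymptotically with

$$
T=\frac{216\,z^2N^2}{c^4\,\delta^6}\tag{10}
$$

samples for every regular sequence with limiting specific heat $c$. Any twins with $(a,b)=(-\delta,0)$ and this specific heat require the same number.

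## Discussion

Large curved networks have a well-defined sign of curvature, and their curvature is unique outside the family (3). Measuring it can nevertheless be expensive. By (10), halving the detectable curvature at fixed specific heat multiplies the worst-case recording time by 64, compared with 4 for a locally efficient estimate with fixed information. The difference comes from twins, which lie at a finite distance in parameter space and are invisible to a local score.

These are worst-case limits. The twins have rank-one couplings, and we do not claim that the populations recorded in [3] lie near them or satisfy (2). The third-cumulant residuals reported there do not depend on identifying a curvature and are unaffected. What the twins rule out is a guarantee of recovery for all weakly correlated networks at those recording lengths, by any method.

Three restrictions remain. We have not computed $N_0$ and do not claim that $N_0\le30$. Theorems 2 and 3 take $N\to\infty$, so only example (8) is a statement about $N=30$. All sampling results assume independent bins.

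## Methods

### Cumulant estimator

Operations on vectors are entrywise, and $\langle w\rangle=N^{-1}\sum_iw_i$. Let $\eta$ and $C$ be the mean and covariance matrix of $x$, and let $\kappa$ denote joint cumulants. Define

$$
\chi=\eta(1-\eta),\quad h=\operatorname{logit}\eta,\quad W=h\cdot x,\quad v=Ch,\quad v'_i=\kappa(x_i,W,W),
$$

$$
f=v/\chi-h,\qquad c_1=\langle hv\rangle,\qquad c_2=\langle fv\rangle.
$$

For a candidate $a$, put

$$
\begin{aligned}
r_a&=(1-2\eta)v^2/\chi^2-a(c_2h+2c_1f)-a^2c_1^2h,\\
R(a)&=|\langle h\,(v'-Cr_a)\rangle|+|\langle f\,(v'-Cr_a)\rangle|,\\
Q(a)&=3\langle r_a\,Cr_a\rangle-2\langle(1-3\chi)v^4/\chi^3\rangle-3ac_2^2+6a^2c_1^2c_2+3a^3c_1^4.
\end{aligned}\tag{11}
$$

Hats denote the same quantities computed from the empirical distribution. The estimate $\hat a$ minimizes $|\hat\kappa_4(\hat W)/N-\hat Q(a)|$ over those $a\in I$ with $\hat R(a)\le N^{-1/8}$. If there is no such $a$, or some $\hat\chi_i$ vanishes, $\hat a$ is any point of $I$.

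### Evaluation of the $N=30$ example

In (8), $p_{-1}\propto p_0e^{-\Delta}$ with $\Delta=30[s+s^2/6+\ln(1-s+s^2/3)]$. Identity (4) gives $\Delta\ge0$, so

$$
D_{\rm KL}(p_0\Vert p_{-1})=E_0\Delta+\ln E_0e^{-\Delta}\le E_0[\Delta+e^{-\Delta}-1]\le\tfrac12E_0\Delta^2.
$$

The count distribution is proportional to $\binom{30}Ke^{30s+5s^2}$. The contributions to $10^6E_0\Delta^2$, rounded to two decimals, are:

| $K$ | 0 | 1 | 2–7 | 8 | 9 | 10 | 11 | 12 | 13–30 |
|---|---|---|---|---|---|---|---|---|---|
| Contribution | 2.43 | 0.63 | 0.10 | 0.20 | 0.40 | 0.50 | 0.47 | 0.34 | 0.35 |

Their sum is below $5.6$. For $T=63{,}054$, Pinsker's inequality bounds the total variation distance by $\sqrt{TD_{\rm KL}/2}<0.3$, so the average error exceeds $0.35$. By data processing, two errors of at most 5% require $TD_{\rm KL}\ge0.9\ln19$, and hence $T>9.4\times10^5$.

# Supplementary Information

Throughout, $D_iF=F|_{x_i=1}-F|_{x_i=0}$ and $D_A=\prod_{i\in A}D_i$.

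## Supplementary Note 1: Networks with two curvatures

We find five neurons on which the network is nearly constant and nearly additive, solve the problem exactly there, and extend the solution to the whole network.

### Five weakly coupled neurons

**Lemma 1.** *For each $\epsilon\in(0,1)$ there is $n_\epsilon$ with the following property. If a positive quadratic $q$ depends on $n\ge n_\epsilon$ variables, there are a vertex $x^*$ and five coordinates such that, with $y\in\{0,1\}^5$ recording which of them are flipped,*

$$
\frac{q}{q(x^*)}=1+\sum_i\lambda_iy_i+\sum_{i<j}\omega_{ij}\lambda_i\lambda_jy_iy_j,
$$

*where $0<|\lambda_i|\le\epsilon$ and $|\omega_{ij}|\max(|\lambda_i|,|\lambda_j|)\le\epsilon$.*

*Proof.* Write $q_{ij}=D_iD_jq$. If $q$ depends on $x_j$, then $D_jq$ is a nonzero affine function. Under the uniform distribution,

$$
E(D_jq)^2\ge\tfrac14\sum_iq_{ij}^2,\qquad E(D_jq)^4\le3[E(D_jq)^2]^2.
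$$

The Paley–Zygmund inequality gives $(D_jq)^2\ge\frac14E(D_jq)^2$ with probability at least $3/16$. Hence at some vertex $x$, at least $3n/16$ indices satisfy $d_j:=D_jq(x)\ne0$ and $\sum_iq_{ij}^2\le16d_j^2$.

Let $M=4+\lceil3/\epsilon\rceil$ and $\epsilon'=\epsilon/(2M)$. Join two of these indices if $|q_{ij}|>\epsilon'\min(|d_i|,|d_j|)$. This graph has average degree at most $32/\epsilon'^2$. For large $n$, Turán's theorem gives an independent set of size $M$.

On the subcube through $x$ spanned by this set, $|D_jq-d_j|\le|d_j|/2$ for each of its coordinates. Let $x^*$ maximize $q$ on the subcube. Since $q$ is positive at the opposite vertex, $q(x^*)\ge\frac12\sum_j|d_j|$.

Keep the five coordinates with smallest $|d_j|$. They satisfy

$$
0<\frac{|D_jq(x^*)|}{q(x^*)}\le\frac3{M-4}\le\epsilon,\qquad |q_{ij}|\le2\epsilon'|D_jq(x^*)|,
$$

which gives the stated bounds. ∎

### Exact solution on five neurons

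For $r\in[-1,1]$, let $\phi_r$ satisfy $\phi_r''(t)=(1+t)^{r-2}$. Up to a nonzero factor and affine terms, $\phi_r$ is $\ln(1+t)$ at $r=0$, $(1+t)\ln(1+t)$ at $r=1$, and $(1+t)^r$ otherwise.

**Lemma 2.** *There is an absolute $\epsilon>0$ such that, if $\phi_r(q/q(x^*)-1)$ is quadratic on the five-dimensional cube of Lemma 1, then $r=1/2$ and $\sqrt q$ is affine on that cube, with nonzero slopes.*

*Proof.* Let $u(z)=\sum_iz_i+\sum_{i<j}\omega_{ij}z_iz_j$. On the box with opposite corners $0$ and $\lambda$, we have $u=O(\epsilon)$ and $u_i:=\partial_iu=1+O(\epsilon)$.

Let $F_A(\lambda,\omega,r)$ be the average of $\partial_A(\phi_r\circ u)$ over the points with $z_i=t_i\lambda_i$, $t_i\in[0,1]$, for $i\in A$ and $z_i=0$ otherwise. The coefficient of $\prod_{i\in A}y_i$ in $\phi_r(q/q(x^*)-1)$ is $F_A\prod_{i\in A}\lambda_i$. Thus $F_A=0$ whenever $|A|\ge3$.

The chain rule gives

$$
\begin{aligned}
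\partial_{ijk}(\phi_r\circ u)&=\phi_r''\,(\omega_{ij}u_k+\omega_{ik}u_j+\omega_{jk}u_i)+\phi_r'''\,u_iu_ju_k,\\
\partial_{1234}(\phi_r\circ u)&=\phi_r''\sum_{3\text{ terms}}\omega_{ij}\omega_{kl}+\phi_r'''\sum_{6\text{ terms}}\omega_{ij}u_ku_l+\phi_r''''\,u_1u_2u_3u_4.
\end{aligned}
$$

The ten triple equations therefore read $(P+O(\epsilon))\omega=(2-r)\mathbf1+O(\epsilon)$, where $P$ is the incidence matrix of pairs in triples.

Replacing triples by their complements identifies $P$ with the adjacency matrix of the Petersen graph, whose eigenvalues are $3$, $1$ and $-2$. Hence $P$ is invertible and $\omega_{ij}=(2-r)/3+O(\epsilon)$. The equation $F_{1234}=0$ becomes

$$
\frac{(2-r)^2}{3}-2(2-r)^2+(2-r)(3-r)=\frac{(2-r)(2r-1)}3=O(\epsilon).\tag{S1}
$$

So $(\omega,r)=(\frac12\mathbf1,\frac12)+O(\epsilon)$.

These eleven functions $F_A$ are smooth near $(\lambda,\omega,r)=(0,\frac12\mathbf1,\frac12)$ and vanish there. Their Jacobian determinant in $(\omega,r)$ is $\det P$ times the derivative of (S1) at $r=1/2$, and that derivative equals $1$. By the implicit function theorem, for small $\lambda$ they have only one common zero near $(\frac12\mathbf1,\frac12)$.

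One such zero is explicit. The function $[1+\sum_i(\sqrt{1+\lambda_i}-1)y_i]^2$ has the form in Lemma 1 with

$$
\omega_{ij}=\frac2{(1+\sqrt{1+\lambda_i})(1+\sqrt{1+\lambda_j})},
$$

and it satisfies the hypothesis with $r=1/2$. Uniqueness proves the lemma. ∎

### Proof of Theorem 1

Take $N_0=n_\epsilon$ with $\epsilon$ from Lemma 2. Let $p$ have curvatures $\gamma_1\ne\gamma_2$ with $|\gamma_1|\ge|\gamma_2|$. Apply both lemmas to $q=p^{\gamma_1}$ and $r=\gamma_2/\gamma_1$. They give $\gamma_1=2\gamma_2$.

Both $\sqrt q$ and $q$ are now quadratic. With $\xi_0=1$, write $\sqrt q=A_\varnothing+\sum_{0\le i<j\le N}A_{ij}\xi_i\xi_j$. The cubic and quartic coefficients of its square vanish, so for distinct indices

$$
A_{ij}A_{kl}+A_{ik}A_{jl}+A_{il}A_{jk}=0.\tag{S2}
$$

Let $B$ be the five neurons found above. By Lemma 2, $A_{ij}=0$ within $B$, and no row of the matrix $(A_{ik})_{i\in B,\,k\notin B}$ is zero.

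Suppose that this matrix has two nonzero columns $\alpha$ and $\beta$. Equation (S2) gives $\alpha_i\beta_j+\alpha_j\beta_i=0$ for $i\ne j$. If $\alpha_i\neq0=\beta_i$, this forces $\beta=0$. All nonzero columns therefore have the same support, which must be $B$. The five nonzero ratios $\beta_i/\alpha_i$ then sum to zero in every pair, which is impossible.

So exactly one column $k$ is nonzero, and all its entries are nonzero. Fix $i\in B$. Then $A_{ij}=0$ for $j\ne k$, and (S2) reduces to $A_{ik}A_{jl}=0$ for $j,l\notin\{i,k\}$. Hence

$$
\sqrt q=\xi_k\Bigl(A_\varnothing\xi_k+\sum_{j\ne k}A_{jk}\xi_j\Bigr),
$$

which is (3), with $k=0$ giving the affine case. Conversely, (3) implies that $p^\gamma$ and $p^{2\gamma}=\ell^2$ are both quadratic. ∎

For the remark after Theorem 1, let $\gamma\ne0$ and $q=p^\gamma$. Every field or coupling score is a quadratic divided by $q$. The curvature score is $-\gamma^{-2}\ln q$ plus such a ratio. Zero efficient information would make $q\ln q$ quadratic, which Lemma 2 excludes at $r=1$.

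## Supplementary Note 2: Distinguishability of the twins

*Proof of Theorem 2.* Each twin has $G=Ng(s)$, so $\partial_i\partial_jG=g''(s)\theta_i\theta_j/N$. The correction in (6) changes $g''$ by $O(1/N)$, and regularity follows from (5).

Write $\Pi=\Pi(a,b)$, $Y=\sqrt N s$ and $\Delta=G_a-G_b$, where $G_a$ and $G_b$ are the functions (1) of the twins. Integrating (4) and expanding the correction in (6) gives

$$
N\Delta=\frac{\Pi}{72}(Y^4-6cY^2)+O\bigl(N^{-1/2}(1+|Y|^5)\bigr).\tag{S3}
$$

Interpolate by $p^{(t)}\propto p_be^{t\Delta}$ for $0\le t\le1$. Let $\pi$ be the product distribution with means $\mu_i$. Both $g_{ab}$ and $g_{ba}$ equal $s-(a+b)s^2/6+O(|s|^3)$. Thus $p^{(t)}\propto\pi e^{\Psi_t}$ with

$$
\Psi_t=-\frac{a+b}{6}Y^2+O\Bigl(\frac{|Y|^3}{\sqrt N}+\frac{Y^2}N\Bigr).
$$

By (5), there is a fixed $\Lambda<2/\theta_*^2$ such that $\Psi_t\le\Lambda Y^2$ for all large $N$.

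Under $\pi$, the variable $Y$ converges to $\mathcal N(0,c_0)$, and Hoeffding's inequality gives $\pi(|Y|>y)\le2e^{-2y^2/\theta_*^2}$. Hence $|Y|^ke^{\Psi_t}$ is uniformly integrable for each $k$. It follows that, under $p^{(t)}$, $Y$ converges to $\mathcal N(0,c)$ with all moments, uniformly in $t$.

Since $G/\sqrt N=Y+O(Y^2/\sqrt N)$, both specific heats tend to $c$. Since $D_iG=\theta_ig'(s)+O(1/N)$, the firing probabilities are $\mu_i+o(1)$.

A standard normal $Z$ has $\operatorname{Var}(Z^4-6Z^2)=24$. So (S3) gives, uniformly in $t$,

$$
N^2\operatorname{Var}_t\Delta\to V:=\Pi^2c^4/216.
$$

The exponential-family identities

$$
D_{\rm KL}(p_a\Vert p_b)=\int_0^1t\operatorname{Var}_t\Delta\,dt,\qquad E_a\Delta-E_b\Delta=\int_0^1\operatorname{Var}_t\Delta\,dt
$$

give the stated divergence and $T(E_a\Delta-E_b\Delta)\to\tau V$.

If $\Pi=0$, the twins coincide. Otherwise, the Neyman–Pearson lemma shows that an optimal test thresholds the sum of $\Delta$ over the samples. By Lyapunov's theorem, this sum is asymptotically normal under each twin, with variance $\tau V$. Its two means differ by $\tau V+o(1)$. The optimal average error therefore tends to $\Phi(-\sqrt{\tau V}/2)$, which is (7). ∎

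It remains to check (5) for $\mu_i=0.1$, $b=0$ and $-2.4\le a<0$. Here $g_{ba}''=-a/3$ and

$$
g_{ab}''(s)=2a\,\frac{3/4-y}{(y+3/4)^2},\qquad y=(as+3/2)^2.
$$

Since $s\le0.1\ln9$, we have $y\ge9/16$. On this range the fraction has minimum $-1/6$, at $y=9/4$, and is below $1/6$. Hence $|g_{ab}''|\le|a|/3$, and $(\ln9)^2|a|/3<3.9$.

## Supplementary Note 3: Mean-field equations and their derivatives

Let $p$ be $L$-regular. Constants depend only on $L$ and the order of differentiation. Write $p_\zeta\propto p\,e^{\zeta\cdot x}$, with mean $\eta(\zeta)$.

We use the Poisson equation of Glauber dynamics, as in [11,12], together with higher discrete derivatives in the spirit of [13]. Part (ii) below is known [14] and follows from the same argument.

**Lemma 3.** *For $\|\zeta\|_\infty,\|w\|_\infty\le1$, the following hold under $p_\zeta$.*

*(i) For each $k\ge1$, the joint cumulant of $x_i$ with $k$ copies of $w\cdot x$, which equals $\partial_t^k\eta_i(\zeta+tw)|_{t=0}$, is $O(1)$.*

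*(ii) Every function $F$ satisfies $\operatorname{Var}F\le\frac L4\sum_iE(D_iF)^2$.*

*(iii) The means are bounded away from $0$ and $1$, and $\operatorname{logit}\eta_i=\partial_iG(\eta)+\zeta_i+O(1/N)$.*

*Proof.* Put $|F|_k=N^k\max_{|A|=k}\|D_AF\|_\infty$. Call $F$ *smooth* if $|F|_k=O(1)$ for every $k\ge0$. Products, averages and the operators $ND_i$ preserve smoothness.

Under $p_{\zeta+tw}$, neuron $i$ has conditional firing probability $\beta_i=\sigma(D_iG+\zeta_i+tw_i)$, where $\sigma$ is the logistic function. By (2), the partial derivatives of $G$ of order $k\ge1$ are $O(N^{1-k})$. Hence $\beta_i$ and its $t$-derivatives are smooth, and $\beta_i$ is bounded away from $0$ and $1$. Condition (2) also gives $\sum_i\|D_j\beta_i\|_\infty\le1-1/L$.

The Glauber generator $\mathcal LF=\sum_i(\beta_i-x_i)D_iF$ satisfies

$$
-E[F_1\mathcal LF_2]=\sum_iE[\beta_i(1-\beta_i)D_iF_1D_iF_2].\tag{S4}
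$$

Suppose that $-\mathcal L\varphi=F+\text{const}$. For $k\ge1$, choose $A$ with $|A|=k$ and a point $x$ that together maximize $|D_A\varphi(x)|$. Changing signs if necessary, assume $D_A\varphi(x)\ge0$.

Apply $D_A$ to $\mathcal L\varphi$. Each $i\in A$ contributes $-D_A\varphi$. For $i\notin A$, the discrete Leibniz rule gives one term for each $B\subseteq A$, namely $D_B(\beta_i-x_i)\,D_{A\setminus B}D_i\varphi$, with the remaining coordinates of $A$ set to $0$ in the first factor and to $1$ in the second. These terms are bounded as follows.

- Terms with $B=\varnothing$ are nonpositive at $x$, because $x$ maximizes $D_A\varphi$.
- Terms with $|B|=1$ total at most $k(1-1/L)N^{-k}|\varphi|_k$.
- Terms with $|B|=l\ge2$ total $O(N^{-k}|\varphi|_{k-l+1})$.

Consequently,

$$
\frac kL|\varphi|_k\le|F|_k+O\Bigl(\sum_{1\le l<k}|\varphi|_l\Bigr).\tag{S5}
$$

Taking $k=1$ and a nonconstant eigenfunction shows that the spectral gap is at least $1/L$. With (S4), this proves (ii).

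Now let $F_t$ and all its $t$-derivatives be smooth, and solve $-\mathcal L\varphi_t=F_t-EF_t$ with $\varphi_t(0)=0$. By (S5), $ND_i\varphi_t$ is smooth. Differentiating the equation $n$ times gives

$$
-\mathcal L\,\partial_t^n\varphi_t=\partial_t^nF_t+\sum_{l=1}^n\binom nl\sum_i(\partial_t^l\beta_i)\,D_i\partial_t^{n-l}\varphi_t+\text{const}.
$$

By induction, $ND_i\partial_t^n\varphi_t$ is smooth for every $n$. Equation (S4) gives

$$
\frac d{dt}EF_t=E\Bigl[\partial_tF_t+\sum_iw_i\beta_i(1-\beta_i)D_i\varphi_t\Bigr].
$$

The bracket is again smooth, with all its $t$-derivatives. Iterating from $\eta_i=E\beta_i$ proves (i). In particular, $\sum_j|C_{ij}|=O(1)$.

For (iii), we have $\eta_i=E\,\sigma(\partial_iG(x)+\zeta_i)+O(1/N)$, where $\partial_iG=N\partial_iU/(1+aU)$. By (ii), both $N\partial_iU$ and $U$ have variance $O(1/N)$. Their means are $N\partial_iU(\eta)$ and

$$
U(\eta)+\tfrac12\sum_{j,k}C_{jk}\partial_j\partial_kU=U(\eta)+O(1/N).
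$$

A second-order Taylor expansion in these two variables proves (iii). ∎

Let $\Gamma=S+G$, where $S(\eta)$ is the sum of the binary entropies of the $\eta_i$. By Lemma 3, the function $t\mapsto\partial_i\Gamma(\eta(tw))+tw_i$ is $O(1/N)$ on $[-1,1]$ and has bounded derivatives of every order. Finite differences with step $N^{-1/4}$ show that its first three derivatives at $0$ are $O(N^{-1/4})$.

Write $\simeq$ for equality up to $O(N^{-1/4})$ in every entry. Let $\Gamma_k$ and $G_k$ be the derivative tensors at $\eta(0)$, and put $v''_i=\kappa(x_i,W,W,W)$. The first derivative for any bounded $w$, and the next two for $w=h$, give

$$
\Gamma_2Cw\simeq-w,\qquad \Gamma_2v'\simeq-\Gamma_3[v,v],\qquad \Gamma_2v''\simeq-3\Gamma_3[v,v']-\Gamma_4[v,v,v].\tag{S6}
$$

## Supplementary Note 4: Optimality of the cumulant estimator

We prove Theorem 3, writing $a=a_N$. By Lemma 3, all vectors in (11) have bounded entries.

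The proof of Lemma 3(iii) also gives $E(D_iG-h_i)^2=O(1/N)$. Part (ii) then gives $\operatorname{Var}(G-W)=O(1)$. Thus $c_1=\operatorname{Var}(W)/N\to c$.

### Cumulants at the true curvature

Lemma 3(iii) and (S6) give $G_1\simeq h$ and $G_2v\simeq f$. Since $e^{aG/N}$ is quadratic, or $G$ itself is when $a=0$,

$$
\partial_{ijk}G=-\frac aN(\partial_iG\,\partial_{jk}G+\partial_jG\,\partial_{ik}G+\partial_kG\,\partial_{ij}G)-\frac{a^2}{N^2}\partial_iG\,\partial_jG\,\partial_kG.
$$

The binary entropy has third derivative $(1-2\eta)/\chi^2$ and fourth derivative $-2(1-3\chi)/\chi^3$. Contracting twice with $v$ therefore gives $\Gamma_3[v,v]\simeq r_a$.

For $g(t)=G(\eta+tv)/N$, the same identity reads $g'''=-3ag'g''-a^2g'^3$. Differentiating and substituting gives

$$
g''''=-3ag''^2+6a^2g'^2g''+3a^3g'^4,
$$

and at $t=0$ we have $g'\simeq c_1$ and $g''\simeq c_2$.

Because $\Gamma_2$ and $C$ are symmetric, (S6) gives, for bounded $w$,

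$$
\langle wv'\rangle\simeq-\langle(Cw)(\Gamma_2v')\rangle\simeq\langle w\,Cr_a\rangle.
$$

In the same way,

$$
\kappa_4(W)/N=\langle hv''\rangle\simeq-\langle v\,\Gamma_2v''\rangle\simeq3\langle r_av'\rangle+\Gamma_4[v,v,v,v]/N.
$$

Comparing with (11), we obtain

$$
R(a)\simeq0,\qquad \kappa_4(W)/N\simeq Q(a).\tag{S7}
$$

### Separation of the surviving candidates

Suppose that $b\in I$ satisfies $R(b)\le2N^{-1/8}$. The vector

$$
d=r_b-r_a=-(b-a)\bigl[(c_2+(a+b)c_1^2)h+2c_1f\bigr]
$$

is a combination of $h$ and $f$ with bounded coefficients. Hence $\langle d\,Cd\rangle=O(R(a)+R(b))=o(1)$.

The Cauchy–Schwarz inequality for $C$ now gives $\langle r_bCr_b\rangle-\langle r_aCr_a\rangle=o(1)$ and

$$
\langle d\,Ch\rangle=-(b-a)\,c_1\bigl[3c_2+(a+b)c_1^2\bigr]=o(1).
$$

The first estimate implies

$$
Q(b)-Q(a)=(b-a)\bigl[-3c_2^2+6(a+b)c_1^2c_2+3(a^2+ab+b^2)c_1^4\bigr]+o(1).
$$

Since $c_1\to c>0$, the second allows us to replace $c_2$ by $-(a+b)c_1^2/3$ at a cost of $o(1)$. The bracket becomes $c_1^4(2a^2-5ab+2b^2)/3$. Uniformly over these $b$,

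$$
Q(b)-Q(a)=\tfrac13\Pi(b,a)\,c^4+o(1).\tag{S8}
$$

### Sampling errors

Write $\tilde O(N^\nu)$ for a quantity that, for each $\epsilon>0$, is at most $N^{\nu+\epsilon}$ in absolute value with probability tending to one, simultaneously over all neuron indices.

By Lemma 3(i), a linear statistic with bounded deterministic weights has cumulants $O(N)$, and so has $n$th central moment $O(N^{n/2})$. Consider a joint cumulant of at most four variables, of which $j$ are such statistics and the rest are single neurons. The Marcinkiewicz–Zygmund inequality for high moments and a union bound show that its empirical error is

$$
\tilde O(N^{j/2}T^{-1/2})=\tilde O(N^{j/2-1}).\tag{S9}
$$

If at least one variable is a single neuron, its population value is $O(1)$, by Lemma 3(i) and polarization.

It follows that $\hat h-h$ has entries $\tilde O(N^{-1})$, and that $\hat C$ has absolute row sums $\tilde O(1)$. Therefore $\hat v$, $\hat f$, $\hat c_1$, $\hat c_2$ and $\hat r_b$ have entrywise errors $\tilde O(N^{-1/2})$. The row-sum bound and (S9) give the same error for all bilinear forms in $C$ appearing in (11).

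Next, expand $\hat W=W+(\hat h-h)\cdot x$ multilinearly in each empirical cumulant. Every correction is a combination, with total weight $\tilde O(1)$, of empirical cumulants in which at least one copy of $W$ is replaced by a single neuron. By (S9), $\hat v_i'=\tilde O(1)$ and

$$
\hat\kappa_4(\hat W)=\hat\kappa_4(W)+\tilde O(N^{1/2}),\qquad
\langle w\hat v'\rangle=\langle wv'\rangle+\tilde O(N^{-1/2})\quad\text{for }w=h,f.
$$

Replacing $w$ by $\hat w$ in the last expression costs another $\tilde O(N^{-1/2})$. Hence $\hat R-R$ and $\hat Q-Q$ are $\tilde O(N^{-1/2})$, uniformly on $I$.

Finally, all moments of $Z=(W-EW)/\sqrt{Nc_1}$ tend to those of a standard normal variable. The influence function of its empirical fourth cumulant is $Z^4-6Z^2-4(EZ^3)Z$ plus a constant, and its variance tends to $24$. The delta method and Lyapunov's theorem give

$$
X_N:=\frac{\hat\kappa_4(W)-\kappa_4(W)}N\ \Rightarrow\ \mathcal N(0,\,24c^4/\tau).
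$$

### Proof of Theorem 3

With probability tending to one, the true curvature passes the third-order test, by (S7), and every candidate that passes satisfies (S8). The definition of $\hat a$ then gives

$$
\bigl|X_N-\tfrac13\Pi(\hat a,a)c^4\bigr|\le|X_N|+o_P(1).
$$

If $\pm\Pi(\hat a,a)\ge t$, this forces $\pm X_N\ge tc^4/6-o_P(1)$. The probability of the latter event tends to

$$
\Phi\Bigl(-\frac{tc^4/6}{c^2\sqrt{24/\tau}}\Bigr)=\Phi\Bigl(-t\,c^2\sqrt{\tau/864}\Bigr),
$$

which proves (9). ∎
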